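\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}_{\alpha,\beta}}

\begin{document}
\title{A short convergence proof for the two-parameter TSCSP method
for complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of the convergence theorem of Salkuyeh and Salimi
Siahkolaei for the two-parameter two-step scale-splitting (TTSCSP) iteration
applied to $(W+iT)u=b$, where $W$ is real symmetric positive definite and $T$
is real symmetric positive semidefinite. When the two parameters and the
eigenvalues of $W^{-1}T$ are expressed by angles, each eigenvalue of the
iteration matrix is a product of two tangents, and the hypothesis of the
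theorem says that their arguments lie in $(-\pi/4,\pi/4)$. No case distinction
is needed. If $T$ is not a multiple of $W$, the parameters minimizing the known
upper bound for the spectral radius can be read from the same formula. We also
obtain a necessary and sufficient condition for convergence, valid for all
positive parameters. The inner systems are assumed to be solved exactly.

\medskip
\noindent{\bf AMS subject classifications:} 65F10, 65F50.

\noindent{\bf Keywords:} complex symmetric linear systems, scale-splitting,
TTSCSP, convergence.

\section{Introduction}\label{Sec1}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=(W+iT)u=b,\qquad u,b\in\mathbb{C}^n.
\end{equation}
Throughout, $W\in\mathbb{R}^{n\times n}$ is symmetric positive definite,
$T\in\mathbb{R}^{n\times n}$ is symmetric positive semidefinite, and
\[
0\leqslant\mu_1\leqslant\cdots\leqslant\mu_n
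\]
are the eigenvalues of $S=W^{-\frac12}TW^{-\frac12}$. Damped vibration problems
and implicit time stepping for PDEs are typical sources of such systems.

Many iterations for \eqref{sys} are designed so that only real symmetric
positive definite systems have to be solved. Bai, Benzi and Chen achieved this
with the MHSS and PMHSS methods \cite{MHSS,PMHSS}. Hezari, Salkuyeh and
Edalatpour \cite{SCSP} multiplied \eqref{sys} by $\alpha-i$ and separated the
real and imaginary parts of the new matrix, which gives the scale-splitting
(SCSP) method. Salkuyeh \cite{TSCSP} added a second half-step with the
multiplier $1-\alpha i$, and proved that the resulting TSCSP method converges
for all $\alpha>0$ when $T$ is also positive definite (see also \cite{DSS}).
Salkuyeh and Salimi Siahkolaei \cite{TTSCSP} then gave the second half-step its
own parameter (see \cite{ADSS} for related work).

\bigskip
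\noindent{\bf The TTSCSP iteration method}: Fix $\alpha,\beta>0$ and
$u^{(0)}\in\mathbb{C}^n$. For $k\geqslant0$, obtain $u^{(k+1)}$ by solving
\begin{equation}\label{it}
\begin{cases}
(\alpha W+T)u^{(k+\frac12)}=i(W-\alpha T)u^{(k)}+(\alpha-i)b,\\
(W+\beta T)u^{(k+1)}=i(\beta W-T)u^{(k+\frac12)}+(1-\beta i)b.
\end{cases}
\end{equation}

\medskip
The main theorem of \cite{TTSCSP}, which is Theorem \ref{Thm1} below, gives a
rectangle of convergent pairs $(\alpha,\beta)$ when $\mu_1<1\leqslant\mu_n$.
Its proof writes each eigenvalue of the iteration matrix as a product of two
fractions. The bound on each fraction is turned into two linear inequalities,
which are solved separately for $\mu_j\geqslant1$ and for $0<\mu_j<1$. The
solution sets are then intersected over $j$, and $\mu_j=0$ is discussed on its
own. The shortest alternative known to us is to use the argument of Hezari,
Edalatpour and Salkuyeh \cite[Lemma 2.2]{PGSOR} with $\omega=\alpha$ and
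$\omega=1/\beta$. One shows that $(\omega\mu-1)/(\omega+\mu)$ increases with
$\mu$, expresses its largest modulus through $\mu_1$ and $\mu_n$, and solves
the two resulting inequalities for $\omega$.

In this paper we keep the standard reduction to two scalar factors and replace
the rest by the subtraction formula for the tangent. Both factors, and also the
bounds in the hypothesis, are instances of that formula. Thus no rational
function has to be studied and no cases arise. The earlier proofs are
elementary too, so the saving for Theorem \ref{Thm1} alone is modest. However,
the same formula removes the derivative, the graph and the quadratic equation
from the proof of \cite[Theorem 2]{TTSCSP} on the choice of parameters (compare
also \cite[Lemma 2.4]{PGSOR}). It also identifies all convergent pairs
$\alpha,\beta>0$.

The use of angles in this subject is not ours. Li and Ma \cite{EHS,EPSHSS}
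parametrize the multiplier of \eqref{sys} as $e^{-i\theta}$ in their
single-step methods, and the numbers $\arctan\mu_j$ are the phases, or
canonical angles, of $A$ (see Wang et al.\ \cite{Phases}). What we do is
measure the parameters and the spectrum by angles at the same time. None of the
cited results is used in the proofs.

Section \ref{Sec2} contains the statements and proofs, and Section \ref{Sec3}
sums up.

\section{Convergence of the TTSCSP iteration method}\label{Sec2}

For $\alpha,\beta>0$ the matrices $\alpha W+T$ and $W+\beta T$ are positive
definite. Eliminating $u^{(k+\frac12)}$ from \eqref{it} gives the iteration
matrix
\[
\G=(W+\beta T)^{-1}(T-\beta W)(\alpha W+T)^{-1}(W-\alpha T),
\]
and the method is called convergent if $\rho(\G)<1$. Define
$\theta_j\in[0,\frac\pi2)$ and $\varphi,\psi\in(0,\frac\pi2)$ by
\begin{equation}\label{angles}
\tan\theta_j=\mu_j,\qquad \tan\varphi=\frac1\alpha,\qquad \tan\psi=\beta.
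\end{equation}
Geometrically, the multipliers $\alpha-i$ and $1-\beta i$ turn the complex
plane clockwise through $\varphi$ and $\psi$.

\begin{thm}[{\cite[Theorem 1]{TTSCSP}}]\label{Thm1}
Suppose that $W,T\in\mathbb{R}^{n\times n}$ are symmetric, with $W$ positive
definite and $T$ positive semidefinite, and that $\mu_1<1\leqslant\mu_n$. If
\begin{equation}\label{cond}
\frac{1-\mu_1}{1+\mu_1}<\alpha<\frac{\mu_n+1}{\mu_n-1}
\quad\text{and}\quad
\frac{\mu_n-1}{\mu_n+1}<\beta<\frac{1+\mu_1}{1-\mu_1},
\end{equation}
where the upper bound on $\alpha$ is $+\infty$ for $\mu_n=1$, then
$\rho(\G)<1$.
\end{thm}

\begin{proof}
Since $W^{-1}T$ is similar to the symmetric matrix $S$, there is a basis
$v_1,\ldots,v_n$ with $Tv_j=\mu_jWv_j$. Hence $\G v_j=\lambda_jv_j$, where
\begin{equation}\label{eig}
\lambda_j=\frac{\mu_j-\beta}{1+\beta\mu_j}\cdot
\frac{1/\alpha-\mu_j}{1+\mu_j/\alpha}
=\tan(\theta_j-\psi)\,\tan(\varphi-\theta_j).
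\end{equation}
Condition \eqref{cond} says that $1/\alpha=\tan\varphi$ and $\beta=\tan\psi$
both lie strictly between
$\frac{\mu_n-1}{\mu_n+1}=\tan(\theta_n-\frac\pi4)$ and
$\frac{1+\mu_1}{1-\mu_1}=\tan(\theta_1+\frac\pi4)$.
These four angles belong to $[0,\frac\pi2)$, so
\begin{equation}\label{interval}
\varphi,\psi\in J:=\Big(\theta_n-\frac\pi4,\ \theta_1+\frac\pi4\Big).
\end{equation}
Every point of $J$ is at distance less than $\frac\pi4$ from every $\theta_j$.
Both tangents in \eqref{eig} therefore have modulus less than $1$.
\end{proof}

Formula \eqref{eig} was derived without using \eqref{cond} or
$\mu_1<1\leqslant\mu_n$. We use it below for arbitrary $\alpha,\beta>0$, with
$J$ always defined as in \eqref{interval}.

\begin{rem}
The two conditions in \eqref{cond} that contain $\mu_n$ serve only to put
$\varphi$ and $\psi$ above $\theta_n-\frac\pi4$. This is automatic if
$\mu_n\leqslant1$, and they can then be omitted. Likewise, if
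$\mu_1\geqslant1$, then $\theta_1+\frac\pi4\geqslant\frac\pi2$ and the two
conditions that contain $\mu_1$ can be omitted. So the proof also covers the
one-sided spectra of \cite[Remark 1]{TTSCSP}.
\end{rem}

We turn to the choice of parameters. The quantity minimized in \cite{TTSCSP} is
the following upper bound for $\rho(\G)$:
\[
\sigma(\alpha,\beta)=
\max_j\left|\frac{\mu_j-\beta}{1+\beta\mu_j}\right|\cdot
\max_j\left|\frac{1-\alpha\mu_j}{\alpha+\mu_j}\right|.
\]

\begin{thm}[{cf.\ \cite[Theorem 2]{TTSCSP}}]\label{Thm2}
Let $W$ and $T$ be as in \eqref{sys}, with $\mu_1<\mu_n$. Put
$\eta=\mu_1+\mu_n$ and $\gamma=1-\mu_1\mu_n$. The unique minimizer of $\sigma$
over $\alpha,\beta>0$ is
\[
\alpha^*=\frac{\gamma+\sqrt{\gamma^2+\eta^2}}{\eta},\qquad
\beta^*=\frac1{\alpha^*},
\]
and $\sigma(\alpha^*,\beta^*)=\tan^2\frac{\theta_n-\theta_1}{2}<1$.
\end{thm}

\begin{proof}
Write $[\theta_1,\theta_n]=[m-\delta,m+\delta]$, so that $0<\delta<\frac\pi4$.
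For $t\in(0,\frac\pi2)$ we have
$\max_j|\theta_j-t|=\delta+|t-m|<\frac\pi2$. Writing the two fractions as
tangents, as in \eqref{eig}, we get
\[
\sigma(\alpha,\beta)=\tan(\delta+|\psi-m|)\,\tan(\delta+|\varphi-m|)
\geqslant\tan^2\delta,
\]
with equality exactly when $\varphi=\psi=m$. Hence
$\alpha^*=1/\beta^*=\cot m=(1+\cos2m)/\sin2m$. This is the stated value,
because $\gamma+i\eta=(1+i\mu_1)(1+i\mu_n)$ has argument $2m$.
\end{proof}

Theorem \ref{Thm1} asks that both $\varphi$ and $\psi$ lie in $J$. The next
theorem shows that only their mean matters.

\begin{thm}\label{Thm3}
Let $W$ and $T$ be as in \eqref{sys}, let $\alpha,\beta>0$, and put
\[
q(\mu)=(\alpha-\beta)(1-\mu^2)+2(1+\alpha\beta)\mu.
\]
Then
\[
\rho(\G)<1
\iff \frac{\varphi+\psi}{2}\in J
\iff q(\mu_1)>0\ \text{ and }\ q(\mu_n)>0.
\]
\end{thm}

\begin{proof}
The number $c_j=\cos(\theta_j-\varphi)\cos(\theta_j-\psi)$ is positive, and
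\eqref{eig} gives
\[
1-\lambda_j=\frac{\cos(\varphi-\psi)}{c_j}>0,\qquad
1+\lambda_j=\frac{\cos(2\theta_j-\varphi-\psi)}{c_j}.
\]
So $|\lambda_j|<1$ if and only if $\cos(2\theta_j-\varphi-\psi)>0$. As
$|2\theta_j-\varphi-\psi|<\pi$, this means
$|\theta_j-\frac{\varphi+\psi}{2}|<\frac\pi4$. The last inequality holds for
all $j$ exactly when it holds for $j=1$ and $j=n$, that is, when
$\frac{\varphi+\psi}{2}\in J$. Finally,
\[
q(\mu_j)=\operatorname{Re}\big[(\alpha-i)(1-\beta i)(1+i\mu_j)^2\big]
\]
is a positive multiple of $\cos(2\theta_j-\varphi-\psi)$.
\end{proof}

\begin{cor}\label{Cor1}
Let $W$ and $T$ be as in \eqref{sys} and let $\alpha,\beta>0$. Each of the
following conditions implies $\rho(\G)<1$:
\begin{enumerate}
\item[(i)] $\beta<\alpha$ and $2\beta\mu_n>\mu_n^2-1$;
\item[(ii)] $\alpha\leqslant\beta$ and $2\alpha\mu_1>1-\mu_1^2$.
\end{enumerate}
\end{cor}

\begin{proof}
We have
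\begin{align*}
q(\mu)&=(\alpha-\beta)(1+2\beta\mu-\mu^2)+2(1+\beta^2)\mu\\
      &=(\beta-\alpha)(\mu^2+2\alpha\mu-1)+2(1+\alpha^2)\mu.
\end{align*}
Under (i), the concave function $1+2\beta\mu-\mu^2$ is positive at $0$ and at
$\mu_n$, so the first line is positive on $[0,\mu_n]$. Under (ii), we have
$\mu_1>0$ and $\mu^2+2\alpha\mu-1>0$ for $\mu\geqslant\mu_1$, so the second
line is positive there. In both cases Theorem \ref{Thm3} applies.
\end{proof}

Part (i) contains \cite[Theorem 3]{TTSCSP}, and shows that the additional
hypothesis made there on the smallest positive eigenvalue of $S$ is not needed.
Parts (i) and (ii) together contain \cite[Corollary 1]{TTSCSP}. For
$\alpha=\beta$, Theorem \ref{Thm3} reduces to the criterion $\mu_1>0$ of
\cite{TSCSP}.

\begin{example}
Take $W=I$ and $T=\operatorname{diag}(0,3)$. Theorem \ref{Thm1} requires
$1<\alpha<2$ and $\frac12<\beta<1$, and \cite[Theorem 3]{TTSCSP} requires
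$\frac43<\beta<\alpha$. By Theorem \ref{Thm3}, the positive pairs that give
convergence are exactly those with $0<4(\alpha-\beta)<3(1+\alpha\beta)$. One of
them is $(\alpha,\beta)=(\frac12,\frac14)$, which satisfies neither of the two
earlier conditions. For this pair the eigenvalues of $\G$ are $-\frac12$ and
$-\frac{11}{49}$.
\end{example}

\section{Conclusion}\label{Sec3}

For real symmetric $W$ and $T$, with $W$ positive definite and $T$ positive
semidefinite, the convergence theory of the exact TTSCSP iteration follows from
the single formula \eqref{eig}. The theorem of Salkuyeh and Salimi Siahkolaei
places both rotation angles within $\pi/4$ of all phases of $A$. The method
converges precisely when the mean of the two angles has this property. If the
phases are not all equal, the bound $\sigma$ is smallest when both angles
bisect their range. The inexact variant of the method, also studied in
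\cite{TTSCSP}, has not been considered here.

\begin{thebibliography}{99}

\bibitem{MHSS} Z.-Z. Bai, M. Benzi, F. Chen, Modified HSS iteration methods for
a class of complex symmetric linear systems, Computing 87 (2010) 93--111.

\bibitem{PMHSS} Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration
methods for complex symmetric linear systems, Numer. Algorithms 56 (2011)
297--317.

\bibitem{ADSS} M. Dehghan, A. Shirilord, Accelerated double-step scale
splitting iteration method for solving a class of complex symmetric linear
systems, Numer. Algorithms 83 (2020) 281--304.

\bibitem{PGSOR} D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR
iterative method for a class of complex symmetric system of linear equations,
Numer. Linear Algebra Appl. 22 (2015) 761--776. Lemma numbers refer to
arXiv:1410.2375.

\bibitem{SCSP} D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method
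for solving a class of complex symmetric system of linear equations, Numer.
Algorithms 73 (2016) 927--955.

\bibitem{EHS} C.-L. Li, C.-F. Ma, On Euler-extrapolated
Hermitian/skew-Hermitian splitting method for complex symmetric linear systems,
Appl. Math. Lett. 86 (2018) 42--48.

\bibitem{EPSHSS} C.-L. Li, C.-F. Ma, On Euler preconditioned SHSS iterative
method for a class of complex symmetric linear systems, ESAIM Math. Model.
Numer. Anal. 53 (2019) 1607--1627.

\bibitem{TSCSP} D.K. Salkuyeh, Two-step scale-splitting method for solving
complex symmetric system of linear equations, arXiv:1705.02468 (2017).

\bibitem{TTSCSP} D.K. Salkuyeh, T. Salimi Siahkolaei, Two-parameter TSCSP
method for solving complex symmetric system of linear equations,
arXiv:1705.02464 (2017).

\bibitem{Phases} D. Wang, W. Chen, S.Z. Khong, L. Qiu, On the phases of a
complex matrix, arXiv:1904.07211 (2019).

\bibitem{DSS} Z. Zheng, F.-L. Huang, Y.-C. Peng, Double-step scale splitting
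iteration method for a class of complex symmetric linear systems, Appl. Math.
Lett. 73 (2017) 91--97.

\end{thebibliography}
\end{document}
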